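\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{\mathrm{Int}(\Theta)}
\newcommand{\hb}{\hat{\beta}_n}
\newcommand{\bs}{\beta^{*}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{An elementary proof of the Group Lasso oracle inequalities for generalized linear models in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequalities of Blaz\`ere, Loubes and Gamboa for the Group Lasso in generalized linear models with bounded random design. The proof uses no empirical process theory. Symmetrization, contraction, concentration of suprema and peeling are replaced by Hoeffding's inequality for the entries of the Gram matrix and a one-line comparison between the first two derivatives of the log-Laplace transform. The constants are explicit and the remainder terms of the original bounds disappear. We also treat arbitrarily large values of the confidence parameter. There the published statement remains true when the true parameter is non-zero, and a Poisson example shows that it can fail otherwise.
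\end{abstract}

\section{Introduction}

When covariates outnumber observations, a regression parameter can be estimated only if it has some structure. The Lasso of Tibshirani \cite{TIB} exploits sparsity of the coordinates, and the Group Lasso of Yuan and Lin \cite{YL} exploits sparsity of prescribed blocks. For least squares, Bickel, Ritov and Tsybakov \cite{BRT} and Lounici, Pontil, van de Geer and Tsybakov \cite{LPGT} derived oracle inequalities from a restricted eigenvalue condition by a brief and now standard computation.

Other losses have required more work. Van de Geer \cite{VDG08} treated Lipschitz losses, and Bunea \cite{BUN} treated logistic regression under her Stabil condition. Blaz\`ere, Loubes and Gamboa \cite{BLG} then obtained oracle inequalities for the Group Lasso in an arbitrary natural exponential family. Their main result (Theorem 3.6 in the arXiv version) puts the eigenvalue condition on the population Gram matrix only, and it assumes no relation between the sparsity and the sample size. Its proof bounds a weighted empirical process by symmetrization, the contraction principle, a maximal inequality, McDiarmid's inequality and dyadic peeling, and it localizes the estimator by convex interpolation. Zhang and Jia \cite{ZJ} and Zhang and Chen \cite[Section 8.4]{ZC} also go through the empirical process, for negative binomial and Poisson regression. Van de Geer \cite{VDG07} showed how convexity can replace peeling, but a supremum over a ball of parameters must still be controlled.

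In this paper we prove the theorem of \cite{BLG} from tail bounds for finitely many real-valued averages. Three of the devices we use are known. Expanding the empirical loss at the true parameter is the method of Negahban, Ravikumar, Wainwright and Yu \cite{NRWY} and of Huang and Zhang \cite{HZ}; it leaves the curvature of the empirical loss to be assumed or verified. Comparing the empirical and population Gram matrices entry by entry appears in Bunea, Tsybakov and Wegkamp \cite{BTW} and in van de Geer and B\"uhlmann \cite{VB}; it usually requires the sparsity to be at most of order $\sqrt{n/\log p}$. Absorbing a squared $\ell_1$ norm into the penalty, by means of a bound on the $\ell_1$ radius, is done by Loh and Wainwright \cite{LW}. Their argument is the closest to ours, and it relies on a side constraint and on conditions tying its radius to $n$ and to the tuning parameter.

The observation that we add is that none of these extra hypotheses is needed here. Let $\psi$ be the log-Laplace transform of the family. The cost of exchanging the two Gram matrices is governed by a lower bound for $\psi''$ multiplied by the range of the linear predictor. This product is at most an increment of $\psi'$, and the tuning parameter of \cite{BLG} already contains the factor $\max|\psi'|$.

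Section~\ref{s:model} sets out the model and the estimator. Section~\ref{s:results} presents the steps of the argument and the theorem. Section~\ref{s:appli} deals with Poisson regression and with the one degenerate case in which the published statement needs a correction. The remaining proofs are in the Appendix. No result of \cite{BLG} is used.

\section{Sparse variable selection for generalized linear models}\label{s:model}

\subsection{The model}

Let $F$ be a non-degenerate probability measure on $\R$. Put $\psi(\theta):=\log\int e^{\theta y}F(dy)$ and let $\Theta$ be the interval on which $\psi$ is finite. The function $\psi$ is convex and continuous on $\Theta$. It is smooth on $\Int$, where $\psi'(\theta)$ and $\psi''(\theta)$ are the mean and the variance of the law $e^{\theta y-\psi(\theta)}F(dy)$.

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\R^p\times\R$. Given $X$, the response $Y$ has the above law with $\theta={\bs}^TX$. The $p$ coordinates are partitioned into $G_n$ groups of sizes $d_1,\dots,d_{G_n}$, the extreme sizes being $d_{\min}$ and $d_{\max}$. Writing $z^g$ for the $g$-th block of $z\in\R^p$, we set
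$$\norm{z}_R:=\sum_{g=1}^{G_n}\sqrt{d_g}\,\norm{z^g}_2,\qquad \norm{z}_{2,1}:=\sum_{g=1}^{G_n}\norm{z^g}_2 .$$
Notice that $\norm{z}_1\leqslant\norm{z}_R$ and $\sqrt{d_{\min}}\,\norm{z}_{2,1}\leqslant\norm{z}_R$. The assumptions of \cite{BLG} are in force throughout:
\begin{itemize}
\item (H.1): $\norm{X}_\infty\leqslant L$ almost surely;
\item (H.2): ${\bs}^Tx\in\Int$ for every $x\in[-L,L]^p$;
\item (H.3): $\norm{\bs}_R\leqslant B$.
\end{itemize}

We denote by $C_{L,B}$ any constant such that
\begin{equation}\label{eq:moment}
\E|Y|^m\leqslant m!\,C_{L,B}^m\qquad\text{for all integers } m\geqslant1 ,
\end{equation}
which is the property defining this constant in \cite{BLG}. Such constants exist. Indeed ${\bs}^TX$ stays in a compact subset of $\Int$, so $\mu:=\E e^{s|Y|}$ is finite for some $s>0$, and $\E|Y|^m\leqslant m!\,\mu s^{-m}\leqslant m!\,(\mu/s)^m$. The two other constants of the theorem are
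$$V_n:=C_{L,B}\vee\sup_{x\in\Int,\ |x|\leqslant L(17B+\frac2n)}|\psi'(x)|,\qquad
c_n:=\inf_{x\in\Int,\ |x|\leqslant L(9B+\frac1n)}\frac{\psi''(x)}{2}.$$
We suppose $V_n<\infty$ and $c_n>0$, since otherwise there is nothing to prove. All that we shall use about them is $V_n\geqslant C_{L,B}$ and
\begin{equation}\label{eq:psi}
|\psi'|\leqslant V_n\quad\text{and}\quad\psi''\geqslant2c_n\qquad\text{on }\Int\cap[-2LB,2LB].
\end{equation}

\subsection{Group Lasso for generalized linear models}

Let $\Lambda$ be the set of $\beta\in\R^p$ such that $\beta^Tx\in\Theta$ for every $x\in[-L,L]^p$. Equivalently,
\begin{equation}\label{eq:Lambda}
\Lambda=\left\{\beta\in\R^p:\ \big[-L\norm{\beta}_1,\,L\norm{\beta}_1\big]\subset\Theta\right\}.
\end{equation}
With the normalization of the penalty used in the proofs of \cite{BLG}, the Group Lasso estimator is any
$$\hb\in\underset{\beta\in\Lambda}{\mathrm{argmin}}\ \big\{\Prob_nl(\beta)+2r_n\norm{\beta}_R\big\},\qquad
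\Prob_nl(\beta):=\frac1n\sum_{i=1}^n\left[-Y_i\beta^TX_i+\psi(\beta^TX_i)\right].$$
Sparsity is measured by $H^*:=\{g:{\bs}^g\neq0\}$ and $\gamma^*:=\sum_{g\in H^*}d_g$. We write
$$\delta:=\hb-\bs,\qquad\theta_i:={\bs}^TX_i,\qquad\Sigma:=\E(XX^T),\qquad\hat\Sigma:=\frac1n\sum_{i=1}^nX_iX_i^T.$$
In the prediction error the expectation bears on a new covariate $X$, so that $\E(\hb^TX-{\bs}^TX)^2=\delta^T\Sigma\delta$.

\section{Main Results}\label{s:results}

\subsection{Bounds for estimation and prediction error}

We start from the identity
\begin{equation}\label{eq:expand}
\Prob_nl(\hb)-\Prob_nl(\bs)=\mathcal D-Z^T\delta,
\end{equation}
where the score $Z$ and the Taylor remainder $\mathcal D$ are
$$Z:=\frac1n\sum_{i=1}^n\big(Y_i-\psi'(\theta_i)\big)X_i,\qquad
\mathcal D:=\frac1n\sum_{i=1}^n\left[\psi(\theta_i+\delta^TX_i)-\psi(\theta_i)-\psi'(\theta_i)\,\delta^TX_i\right].$$
By convexity $\mathcal D\geqslant0$. We work on the two events
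$$\mathcal A:=\left\{\max_j|Z_j|\leqslant\frac{r_n}2\right\},\qquad
\mathcal B:=\left\{\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma_{jj'}|\leqslant\frac{Lr_n}{2V_n}\right\}.$$
Fix $A>\sqrt2$ and consider the conditions
\begin{align}
r_n&\geqslant 8\sqrt2\,ALV_n\sqrt{\frac{\log(2G_n)}n},\tag{R.1}\label{R1}\\
r_n&\geqslant 16A^2LC_{L,B}\,\frac{\log(2G_n)}n.\tag{R.2}\label{R2}
\end{align}
The first implies the second as soon as $2A^2\log(2G_n)\leqslant n$. The inequalities of Bernstein and Hoeffding, with a union bound, give the following proposition.

\begin{prop}\label{prop:proba}
Under \eqref{R1} and \eqref{R2} we have $\Prob(\mathcal A\cap\mathcal B)\geqslant1-2d_{\max}(2G_n)^{1-A^2}$.
\end{prop}

Since $\mathcal D$ is non-negative wherever $\hb$ lies, the event $\mathcal A$ alone localizes the estimator.

\begin{lem}\label{lem:local}
On the event $\mathcal A$ we have $\norm{\hb}_R\leqslant2B$ and
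\begin{equation}\label{eq:basic}
\mathcal D+2r_n\norm{\hb}_R\leqslant\frac{r_n}2\norm{\delta}_R+2r_n\norm{\bs}_R .
\end{equation}
\end{lem}

\begin{proof}
Inequality \eqref{eq:basic} follows from the minimality of $\hb$, from \eqref{eq:expand} and from $Z^T\delta\leqslant\frac{r_n}{2}\norm{\delta}_1\leqslant\frac{r_n}{2}\norm{\delta}_R$. Dropping $\mathcal D$ and using $\norm{\delta}_R\leqslant\norm{\hb}_R+\norm{\bs}_R$, we get $3\norm{\hb}_R\leqslant5\norm{\bs}_R\leqslant5B$.
\end{proof}

The next lemma is the observation announced in the Introduction.

\begin{lem}\label{lem:key}
If $\beta\in\Lambda$ and $\norm{\beta}_1\leqslant2B$, then $c_nL\norm{\beta}_1\leqslant V_n/2$.
\end{lem}

\begin{proof}
Let $0\leqslant t<L\norm{\beta}_1$. By \eqref{eq:Lambda} we have $[-t,t]\subset\Int$, so \eqref{eq:psi} gives $4c_nt\leqslant\psi'(t)-\psi'(-t)\leqslant2V_n$. Let $t$ increase to $L\norm{\beta}_1$.
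\end{proof}

Together these lemmas bound the remainder from below by the population prediction error. This bound takes the place of the whole study of the empirical process.

\begin{prop}\label{prop:lower}
On the event $\mathcal A\cap\mathcal B$ we have $\mathcal D\geqslant c_n\,\delta^T\Sigma\delta-\frac{r_n}2\norm{\delta}_R$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:local} and (H.3), both $\hb$ and $\bs$ have $\ell_1$ norm at most $2B$. Hence $\hb^TX_i$ and $\theta_i$ lie in $\Theta\cap[-2LB,2LB]$, and $\psi''\geqslant2c_n$ strictly between them. Taylor's formula and the definition of $\mathcal B$ give
$$\mathcal D\geqslant c_n\,\delta^T\hat\Sigma\delta\geqslant c_n\,\delta^T\Sigma\delta-\frac{r_n}{2}\cdot\frac{c_nL\norm{\delta}_1}{V_n}\cdot\norm{\delta}_1 .$$
Lemma~\ref{lem:key}, applied to $\hb$ and to $\bs$, shows that $c_nL\norm{\delta}_1\leqslant V_n$. Finally $\norm{\delta}_1\leqslant\norm{\delta}_R$.
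\end{proof}

It remains to recall the condition on the design, which \cite{BLG} adapted from \cite{BUN}.

\begin{definition}[Group Stabil condition]
Let $c_0,\varepsilon>0$ and $0<k<1$. Condition $GS(c_0,\varepsilon,k)$ means that $z^T\Sigma z\geqslant k\sum_{g\in H^*}\norm{z^g}_2^2-\varepsilon$ for every $z\in\R^p$ such that
$$\sum_{g\notin H^*}\sqrt{d_g}\,\norm{z^g}_2\leqslant c_0\sum_{g\in H^*}\sqrt{d_g}\,\norm{z^g}_2+\varepsilon .$$
\end{definition}

Applying $GS(3,\varepsilon,k)$ to $tz$, dividing by $t^2$ and letting $t\to\infty$, we see that it implies
\begin{equation}\label{eq:RE}
z^T\Sigma z\geqslant k\sum_{g\in H^*}\norm{z^g}_2^2\qquad\text{whenever}\qquad
\sum_{g\notin H^*}\sqrt{d_g}\,\norm{z^g}_2\leqslant3\sum_{g\in H^*}\sqrt{d_g}\,\norm{z^g}_2 .
\end{equation}

\begin{theorem}\label{th:main}
Suppose that $GS(3,\frac1{2n},k)$ holds. Let $A>\sqrt2$ and let $r_n$ satisfy \eqref{R1}. If $\bs=0$, let $r_n$ also satisfy \eqref{R2}. Then, with probability at least
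$$1-2d_{\max}(2G_n)^{1-A^2}\ \geqslant\ 1-2d_{\max}(2G_n)^{-A^2/2},$$
we have
$$\norm{\hb-\bs}_R\leqslant\frac4{c_nk}\,r_n\gamma^*,\qquad
\norm{\hb-\bs}_{2,1}\leqslant\frac4{c_nk\sqrt{d_{\min}}}\,r_n\gamma^*$$
and
$$\E\left(\hb^TX-{\bs}^TX\right)^2\leqslant\frac9{c_n^2k}\,r_n^2\gamma^* .$$
\end{theorem}

Let us compare this with Theorem 3.6 of \cite{BLG}. That theorem assumes \eqref{R1} with an unspecified universal constant $K$ in place of $8\sqrt2$. Its probability is $1-(C+2d_{\max})(2G_n)^{-A^2/2}$, its prediction bound has $16$ in place of $9$, and its three bounds carry the additional terms
$$\Big(1+\frac1{r_n}\Big)\frac1{2n},\qquad\Big(1+\frac1{r_n}\Big)\frac1{2n\sqrt{d_{\min}}},\qquad\frac{2r_n+1}{2c_nn}.$$
Thus we recover it with $K=8\sqrt2$, $C=0$ and no additional terms.

Condition \eqref{R2} is absent from the statement in \cite{BLG}, but the proof there imposes it for every $\bs$. It is the requirement $r_n\geqslant C_2$ in the proof of their Proposition 3.1, where it is absorbed into the choice of $K$. Our proof under \eqref{R2} is completed in Appendix~\ref{app:main}, and this already covers the whole range of the original argument. However, no constant $K$ absorbs \eqref{R2} for all $A$ at once. Appendix~\ref{app:large} therefore adds the remaining values of $A$ when $\bs\neq0$. Proposition~\ref{prop:counter} shows that when $\bs=0$ the statement without \eqref{R2} is false.

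\subsection{Lasso for generalized linear models}

For groups of size one, $G_n=p$ and $\gamma^*$ is the number $s^*$ of non-zero coordinates of $\bs$. Under its hypotheses, Theorem~\ref{th:main} then gives, with probability at least $1-2(2p)^{1-A^2}$,
$$\norm{\hb-\bs}_1\leqslant\frac{4r_ns^*}{c_nk},\qquad\E\left(\hb^TX-{\bs}^TX\right)^2\leqslant\frac{9r_n^2s^*}{c_n^2k}.$$

\section{Applications and extensions}\label{s:appli}

\subsection{Group Lasso for Poisson regression}

Let $F$ be the Poisson law of mean one, so that $\Theta=\R$ and $\psi(\theta)=e^\theta-1$. The $m$-th moment of a Poisson law is a polynomial of degree $m$ in its mean. Its coefficients are non-negative and add up to the number of partitions of an $m$-element set, which is at most $m!$. So, as in \cite{BLG}, we may take $C_{L,B}=e^{LB}$. Since the proof only uses $V_n\geqslant C_{L,B}$ and \eqref{eq:psi}, we may also replace $V_n$ by $e^{2LB}$ and $c_n$ by $\frac12e^{-2LB}$.

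\begin{corollary}
In the Poisson model, suppose that $GS(3,\frac1{2n},k)$ holds and that $\bs\neq0$. If $A>\sqrt2$ and $r_n\geqslant8\sqrt2\,ALe^{2LB}\sqrt{\log(2G_n)/n}$, then with probability at least $1-2d_{\max}(2G_n)^{1-A^2}$,
$$\norm{\hb-\bs}_R\leqslant\frac{8e^{2LB}}k\,r_n\gamma^*,\qquad
\E\left(\hb^TX-{\bs}^TX\right)^2\leqslant\frac{36e^{4LB}}k\,r_n^2\gamma^*.$$
\end{corollary}

The exponent $2LB$ replaces both $L(17B+\frac2n)$ and $L(9B+\frac1n)$ in the corresponding corollary of \cite{BLG}.

\subsection{The case of a null parameter}

\begin{prop}\label{prop:counter}
In the Poisson model, take $\bs=0$, $L=B=1$, groups of size one, and a first covariate equal to $1$. Then (H.1--3) and $GS(3,\frac1{2n},k)$ hold. Fix $n$, $G_n$ and any $K,C>0$, and let $r_n=AKLV_n\sqrt{\log(2G_n)/n}$. For all large enough $A$,
$$\Prob\left(\norm{\hb-\bs}_R>\frac{4}{c_nk}r_n\gamma^*+\Big(1+\frac1{r_n}\Big)\frac1{2n}\right)>(C+2d_{\max})(2G_n)^{-A^2/2}.$$
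\end{prop}

\begin{proof}
The Group Stabil condition is trivial because $H^*$ is empty. The estimator exists because the loss is continuous and bounded below and the penalty is coercive. For large $A$ we have $r_n\geqslant1$, and since $\gamma^*=0$ the threshold in the statement is at most $1$. If $\norm{\hb}_1\leqslant1$, the optimality condition in the first coordinate gives
$$\frac1n\sum_{i=1}^nY_i\leqslant2r_n+\frac1n\sum_{i=1}^ne^{\hb^TX_i}\leqslant2r_n+e .$$
So the event in the statement occurs whenever $\sum_iY_i=N:=\lfloor n(2r_n+e)\rfloor+1$. This sum is Poisson with mean $n$, hence equals $N$ with probability $e^{-n}n^N/N!\geqslant e^{-n}N^{-N}$. As $N=O(A)$, the last quantity is $\exp(-O(A\log A))$, which eventually exceeds $(C+2)(2G_n)^{-A^2/2}$.
\end{proof}

\section{Conclusion}

With bounded covariates and a bounded parameter, the Group Lasso in a generalized linear model can be analysed almost as in least squares. One controls the coordinates of the score and the entries of the Gram matrix. Lemma~\ref{lem:key} then shows that the penalty pays for the passage from the empirical to the population Gram matrix, whatever the sparsity. The empirical process of the loss never has to be bounded uniformly, and the remainder terms that came from peeling vanish.

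\appendix

\section{Proof of Theorem~\ref{th:main} under (R.2)}\label{app:main}

\subsection{The main steps of the proof}

By Proposition~\ref{prop:proba} it is enough to prove the three bounds on $\mathcal A\cap\mathcal B$. Put
$$Q:=\delta^T\Sigma\delta,\qquad u:=\sum_{g\in H^*}\sqrt{d_g}\,\norm{\delta^g}_2,\qquad v:=\sum_{g\notin H^*}\sqrt{d_g}\,\norm{\delta^g}_2 .$$
Then $\norm{\delta}_R=u+v$, and the triangle inequality gives $\norm{\bs}_R-\norm{\hb}_R\leqslant u-v$. Inserting Proposition~\ref{prop:lower} in \eqref{eq:basic}, we find $c_nQ\leqslant r_n(u+v)+2r_n(u-v)$, that is
\begin{equation}\label{eq:cone}
c_nQ+r_nv\leqslant3r_nu .
\end{equation}
In particular $v\leqslant3u$, so \eqref{eq:RE} applies to $\delta$. With the Cauchy--Schwarz inequality it yields
$$u^2\leqslant\gamma^*\sum_{g\in H^*}\norm{\delta^g}_2^2\leqslant\frac{\gamma^*Q}k .$$
Hence $c_nQ\leqslant3r_n\sqrt{\gamma^*Q/k}$, which is the prediction bound. Adding $r_nu$ to both sides of \eqref{eq:cone} and using $2ab\leqslant a^2+b^2$, we also get
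$$c_nQ+r_n\norm{\delta}_R\leqslant4r_n\sqrt{\frac{\gamma^*Q}k}\leqslant c_nQ+\frac{4r_n^2\gamma^*}{c_nk}.$$
This is the bound on $\norm{\delta}_R$, and the last bound follows from $\norm{\delta}_{2,1}\leqslant\norm{\delta}_R/\sqrt{d_{\min}}$. \qed

\subsection{Proof of Proposition~\ref{prop:proba}}

Put $\tau:=A^2\log(2G_n)/n$ and $q:=2pe^{-n\tau}$. Conditions \eqref{R1} and \eqref{R2} read $r_n^2\geqslant128L^2V_n^2\tau$ and $r_n\geqslant16LC_{L,B}\tau$.

For $\mathcal A$ we use Bernstein's argument. Each $Z_j$ is the average of $n$ independent copies of a centered variable $W$ with $|W|\leqslant L|Y-\E(Y|X)|$. By \eqref{eq:moment} and Jensen's inequality, $\E|W|^m\leqslant m!\,b^m$ with $b:=2LC_{L,B}$. Therefore, for $0\leqslant s\leqslant1/(2b)$,
$$\E e^{\pm sW}\leqslant1+\sum_{m\geqslant2}(bs)^m\leqslant e^{2b^2s^2}.$$
Choose $s:=\frac{r_n}{8b^2}\wedge\frac1{2b}$. Then $2b^2s^2\leqslant sr_n/4$, and
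$$\frac{sr_n}4=\frac{r_n^2}{128L^2C_{L,B}^2}\wedge\frac{r_n}{16LC_{L,B}}\geqslant\tau .$$
Markov's inequality gives $\Prob(|Z_j|>r_n/2)\leqslant2\exp\big(n(2b^2s^2-sr_n/2)\big)\leqslant2e^{-n\tau}$. Hence $\Prob(\mathcal A^c)\leqslant q$.

For $\mathcal B$ we use Hoeffding's inequality \cite{HOE}: an average of $n$ independent variables with values in $[-a,a]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/(2a^2)}$. With $a=L^2$ and $t=Lr_n/(2V_n)$ we obtain
$$\Prob(\mathcal B^c)\leqslant2p^2\exp\left(-\frac{nr_n^2}{8L^2V_n^2}\right)\leqslant2p^2e^{-16n\tau}\leqslant q^2 .$$
Thus $\Prob(\mathcal B^c)\leqslant1\wedge q^2\leqslant q$. Since $p\leqslant d_{\max}G_n$, the two probabilities add up to at most $2q\leqslant2d_{\max}(2G_n)^{1-A^2}$. \qed

\section{Proof of Theorem~\ref{th:main} when (R.2) fails}\label{app:large}

Here $\bs\neq0$, so $\gamma^*\geqslant1$. With $\tau$ as above, we have $r_n^2\geqslant128L^2V_n^2\tau$ and $r_n<16LV_n\tau$. It follows that
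\begin{equation}\label{eq:large}
r_n>8LV_n\qquad\text{and}\qquad\tau>1/2 .
\end{equation}
The penalty is then so heavy that a crude bound on the likelihood ratio suffices. Let
$$J_i:=\sup_{\theta\in\Theta}\big[(\theta-\theta_i)Y_i-\psi(\theta)+\psi(\theta_i)\big]\geqslant0 .$$
We recall a classical tail bound from the proof of Cram\'er's theorem (see \cite{DZ}). Condition on $X_i$ and let $t>0$. For each $\theta$ the exponential of the bracket has mean one, so the bracket exceeds $t$ with probability at most $e^{-t}$. It does so when $Y_i$ lies in an open half-line, unbounded to the right if $\theta>\theta_i$ and to the left if $\theta<\theta_i$. Half-lines with the same direction are nested, so $\Prob(J_i>t)\leqslant2e^{-t}$.

Integrating this tail gives $\E e^{J_i/2}\leqslant3$. By Markov's inequality and \eqref{eq:large},
$$\Prob\Big(\frac1n\sum_{i=1}^nJ_i>8\tau\Big)\leqslant3^ne^{-4n\tau}\leqslant e^{-n\tau}=(2G_n)^{-A^2}.$$
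Outside this event $\Prob_nl(\bs)-\Prob_nl(\hb)\leqslant8\tau$. The minimality of $\hb$ then gives $\norm{\hb}_R\leqslant\norm{\bs}_R+4\tau/r_n$, so that
$$\norm{\delta}_R\leqslant2\norm{\bs}_R+\frac{r_n}{32L^2V_n^2}.$$
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:key} and \eqref{eq:large},
$$2\norm{\bs}_R\leqslant2\sqrt{\gamma^*}\,\norm{\bs}_1\leqslant\frac{\sqrt{\gamma^*}\,V_n}{c_nL}\leqslant\frac{\sqrt{\gamma^*}\,r_n}{8c_nL^2}.$$
Moreover $c_n\leqslant V_n^2$, because $2c_n\leqslant\E\,\mathrm{Var}(Y|X)\leqslant\E Y^2\leqslant2V_n^2$. Therefore $\norm{\delta}_R\leqslant\sqrt{\gamma^*}\,r_n/(c_nL^2)$. Finally $k\leqslant L^2$, as we see by applying \eqref{eq:RE} to a coordinate vector belonging to a group of $H^*$. We conclude that
$$\sqrt{d_{\min}}\,\norm{\delta}_{2,1}\leqslant\norm{\delta}_R\leqslant\frac{r_n\gamma^*}{c_nk},\qquad
\delta^T\Sigma\delta\leqslant L^2\norm{\delta}_R^2\leqslant\frac{r_n^2\gamma^*}{c_n^2k},$$
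which implies the three bounds. \qed

\end{document}
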